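\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calN}{\mathcal N}
\newcommand{\calL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\dKS}{D_{\mathrm{KS}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cost}{\operatorname{cost}}

\title{Exactly Fair Private Post-Processing\\ for Regression in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a regressor with outputs in $[0,1]^d$ can be post-processed under pure $\eps$-differential privacy so that its prediction is exactly independent of the sensitive attribute, when probabilities include the randomness of training. With $n$ unlabeled samples, $K$ groups, and no assumption on the distribution, the excess risk is of order
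\[
\sqrt{K/n}+\big(K/n\eps\big)^{2/\max(d,2)}.
\]
We prove that this is the minimax rate. The bounds match up to constants, except for polylogarithmic factors when $d=2$ or $4$. The algorithm handles every closed convex constraint on the output distributions, including approximate parity and optimal transport to a given target, and the individual trained model is also nearly fair with high probability. It has three steps: bins are fitted to a privately learned transport potential, the barycenter problem is solved on noisy estimates, and a debiased walk on a tree moves the true distributions exactly onto those estimates.
\end{abstract}

\section{Introduction}

Models that score people are usually fitted to people's records, so they face two requirements. The scores should be distributed alike across demographic groups (\emph{statistical parity}), and the model should reveal little about any one record (\emph{differential privacy}). The two are widely held to conflict, since equalizing distributions seems to require knowing them. Impossibility theorems support this view \citep{cummings,agarwal}, and private fair learners accordingly carry a slack in their fairness guarantees.

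\citet{xian} brought this question to regression and asked how privacy, fairness and accuracy trade off. Their algorithm sorts scalar predictions into $k$ bins, adds noise to each group's histogram, and transports the histograms to their Wasserstein barycenter. For a fixed number of groups, its excess risk is $\widetilde O(\sqrt{k/n}+k/n\eps+1/k)$, and its fairness slack grows with $k$. For constant $\eps$ and the most accurate $k$, both bounds are $\widetilde O(n^{-1/3})$. This leaves open whether privacy forces any systematic unfairness, and how much accuracy it costs.

In this paper, we answer both questions, for scalar and for vector-valued predictions. We give an $\eps$-differentially private post-processor whose prediction for a new individual has exactly the same law in every group. This holds at every sample size, even for groups too rare to appear in the sample. The law includes the randomness of training, as in the non-private guarantee of \citet{cs}; this is why the impossibility theorems do not apply. With $K$ groups and outputs in $[0,1]^d$, the expected excess risk is of order
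\begin{equation}\label{eq:rho}
\rho:=\sqrt{\frac Kn}+\Big(\frac K{n\eps}\Big)^{2/\max(d,2)},
\end{equation}
up to polylogarithmic factors if $d\in\{2,4\}$, and no exactly fair private algorithm does better. For scalar outputs and constant $\eps$, the risk improves from $\widetilde O(n^{-1/3})$ to $O(n^{-1/2})$. The slack of the individual trained model, which is what \citet{xian} bound, improves to $\widetilde O(n^{-1/2})$.

Two ideas are involved. First, noisy counts suffice to relabel a population so that it has prescribed proportions \emph{exactly} in expectation. We can therefore move the true distribution onto its private estimate, for which the fair transport was computed. Second, $k$ fixed bins incur a bias of order $k^{-1/d}$, but $k$ bins fitted to a transport potential incur only $k^{-2/d}$, even when the potential is not smooth. A good enough potential can be learned privately.

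\paragraph{Paper Organization.}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:alg} develops the two ideas and the algorithm, whose guarantees are stated in Section~\ref{sec:thm}. Section~\ref{sec:lower} gives the lower bound. Proofs are in the appendices.

\subsection{Related Work}

\paragraph{Differential Privacy.}
Distributions on $[0,1]^d$ can be privately estimated in $W_1$ at rate $(n\eps)^{-1/d}$, up to logarithms and sampling error \citep{bsv,hvz}; our noisy tree counts follow the latter work. Private barycenters are studied by \citet{gu}, and private transport maps, under smoothness and density assumptions, by \citet{lalanne}. These works do not make the transported population match its target exactly. Our relabeling rule applies the Laplace debiasing formula of \citet{calmon} to the copula of \citet{frank}; the new point is that the debiased values are still probabilities. To select a potential, we run the exponential mechanism \citep{mt} along a chain of nets, in the spirit of chaining algorithms for online learning \citep{gg} and query release \citep{bbns}.

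\paragraph{Algorithmic Fairness and Optimal Transport.}
The link between fair regression and barycenters is due to \citet{chzhen} and \citet{legouic}. Without privacy, \citet{cs} obtain exact parity for $d=1$ by ranking the query among the samples. Counting the query as one more sample is the device of conformal prediction \citep{vovk}, and we use it too. Its multivariate form rests on transport ranks \citep{hallin}, which need the raw sample at prediction time. The exponent $2/d$ is known for non-private estimation of the transport \emph{cost} \citep{chizat}. Our walk is a private version of the tree coupling of \citet{dss}. Our bins are relatives of the Macbeath-region covers of convex bodies \citep{afm}, and we count them by adapting an idea of \citet{dudley}.

\paragraph{Fairness and Privacy.}
\citet{cummings} and \citet{agarwal} rule out private learners whose output is always fair and has nontrivial accuracy. Approximately fair private classifiers are given by \citet{jagielski}, \citet{ga}, \citet{say} and \citet{xy}. For a selection problem, \citet{khalili} give conditions on the distribution under which the exponential mechanism is exactly fair, averaged over its coins, at a particular value of $\eps$. The closest work to ours is that of \citet{xian}, whose barycenter step we keep.

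\section{Preliminaries}\label{sec:prelim}

Let $(X,A,Y)\sim\mu$, where the group $A$ takes $K$ values with probabilities $w_a>0$, and the response $Y$ lies in $\calY=[0,1]^d$. A regressor is a possibly randomized map from $(x,a)$ to $\calY$. Its risk is $R(g)=\E|g(X,A)-Y|^2$, where $|\cdot|$ is the Euclidean norm, and $f^*(X,A)=\E[Y\mid X,A]$ minimizes it. We are given a fixed regressor $f$ and a sample $S$ of $n\ge3$ i.i.d.\ copies of $(X,A)$. Write $V=f(X,A)$, and let $r_a$ be the law of $V$ given $A=a$.

Throughout, $\eps\in(0,1]$. The constants $c,C>0$ depend only on $d$ and may change between uses.

\begin{definition}[Differential Privacy; \citealp{dwork}]
An algorithm is $\eps$-DP if substituting one record of $S$, including its group, changes the probability of any set of outputs by a factor of at most $e^\eps$.
\end{definition}

The output here is the whole regressor, which can be published and queried without limit.

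\begin{definition}[Fairness Criterion]
A criterion is a nonempty, convex, weakly closed set $\calC$ of $K$-tuples $q=(q_a)$ of distributions on $\calY$. A regressor $g$ is fair if the tuple of laws of $g(X,A)$ given $A=a$ lies in $\calC$. The infimum of $R$ over fair regressors is $R^*_\calC$.
\end{definition}

Exact statistical parity is $\calC_0=\{q:q_a=q_{a'}\ \forall a,a'\}$. The $\alpha$-approximate parity of \citet{xian} is $\calC_\alpha=\{q:\dKS(q_a,q_{a'})\le\alpha\ \forall a,a'\}$, where $\dKS$ is the uniform distance between distribution functions. Pairwise bounds in total variation or in Wasserstein distance \citep{wang} are also criteria. Taking $K=1$ and a single target distribution gives optimal transport.

\begin{definition}[Marginal Fairness]
An algorithm returning $\bar f$ is marginally fair if, for every $\mu$, the tuple of laws of $\bar f(X,A)$ given $A=a$ lies in $\calC$. These laws are over the sample $S$, all coins, and an independent test point $(X,A)$.
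\end{definition}

For $\calC_0$, this says that $\bar f(X,A)$ is independent of $A$, and so is any decision based on it alone.

A \emph{plan} for $r=(r_a)$ is a tuple $\pi=(\pi_a)$ of distributions on $\calY\times\calY$ whose first marginals are $r$ and whose second marginals form an element of $\calC$. Fair post-processing is the problem
\[
\mathrm P(r,w):\qquad \min_{\text{plans }\pi\text{ for }r}\ \cost_w(\pi),\qquad \cost_w(\pi)=\sum_aw_a\int|y-z|^2\,d\pi_a(y,z).
\]
For $\calC_0$ this is the Wasserstein barycenter problem. By compactness a minimizer exists, and it can be chosen measurably.

\section{Exactly Fair and Private Post-Processing}\label{sec:alg}

Solving $\mathrm P$ on private estimates $\tilde r_a$ gives transports that are fair for inputs drawn from $\tilde r_a$. Actual inputs are drawn from $r_a$, and this mismatch causes the fairness slack. We remove it by first applying a private random map that sends $r_a$ exactly to $\tilde r_a$.

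With $\rho$ as in \eqref{eq:rho}, set, for $1\le\ell\le D$,
\[
D=\max\big(1,\lceil\log_2(1/\rho)\rceil\big),\qquad
\theta_\ell=\frac1{4\min(\ell,D+1-\ell)^2},\qquad
k_\ell=2^{\ell d/2}\theta_\ell^{-(d+1)}.
\]
Note that $\sum_\ell\theta_\ell\le1$. Each group will have $O(k)$ bins, where $k=2^{Dd/2}$.

\subsection{Exact Proportions from Noisy Counts}

Suppose two bins hold $x_0$ and $x_1$ people, and write $x_+=x_0+x_1$. We want a fraction $u$ of them to end in bin $0$, while moving few of them. We see only noisy counts, so even $x_+$ is unknown. For $x\in\RR^2$ and $v\in[0,1]$, define the positive functions
\begin{gather*}
P_0(v,x)=e^{-vx_+}\int_0^1e^{\tau x_0}\,d\tau,\qquad P_1(v,x)=\int_0^1e^{-\tau x_1}\,d\tau,\\
\Lambda(v,x)=\int_0^ve^{-\tau x_+}\,d\tau+e^{x_0}\int_v^1e^{-\tau x_+}\,d\tau .
\end{gather*}
For $u\in[0,1]$, a noise scale $b>0$, and $s\in\{0,1\}$, let
\begin{equation}\label{eq:rule}
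\Gamma_s(x)=\int_0^u\frac{P_s(v,x)}{\Lambda(v,x)}\,dv,\qquad
\calL=\Big(1-\frac{\partial_{x_0}^2}{36}\Big)\Big(1-\frac{\partial_{x_1}^2}{36}\Big),\qquad
g_s(y)=(\calL\Gamma_s)\Big(\frac y{6b}\Big).
\end{equation}
Given noisy counts $y$, a person in bin $s$ is sent to bin $0$ with probability $g_s(y)$.

\begin{lemma}\label{lem:switch}
The functions $g_0,g_1$ map $\RR^2$ into $[0,1]$. Let $\zeta$ have two independent $\mathrm{Laplace}(0,b)$ coordinates, and put $\bar g_s(x)=\E g_s(x+\zeta)$. Then for all $x\in[0,\infty)^2$:
\begin{enumerate}
\item[(a)] $x_0\bar g_0(x)+x_1\bar g_1(x)=ux_+$;
\item[(b)] $x_0(1-\bar g_0(x))+x_1\bar g_1(x)\le|x_0-ux_+|+9b$;
\item[(c)] $|x_0g_0(y)+x_1g_1(y')-ux_+|\le C(b+\|y-x\|_1+\|y'-x\|_1)$ for all $y,y'\in\RR^2$.
\end{enumerate}
\end{lemma}

So the expected proportions are exact, the expected number of moves is within $9b$ of the minimum, and the realized proportions are close to exact.

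\subsection{Discretization Adapted to a Transport Potential}\label{sec:bins}

Any $k$ fixed bins lose $\Omega(k^{-1/d})$. Indeed, some bin contains two points $y\pm v$ with $|v|\ge k^{-1/d}/4$. Take two equally likely groups, with $V_1$ uniform on $y\pm v$ and $V_2$ uniform on $o\pm v/(2|v|)$, where $o$ is the center of the cube. Matching the signs and predicting midpoints is exactly fair, at cost $(\E|V_2-y|^2-|v|+|v|^2)/4$. An exactly fair map that sees only the bin cannot use the sign of $V_1$, and costs at least $\E|V_2-y|^2/4+|v|^2/2$. The difference is at least $|v|/4$.

The bins should therefore be thin in the directions in which the transport changes quickly. Let $\Phi$ be the set of convex functions $\phi$ on $\calY$ that vanish at $0$ and have, at every point, a subgradient in $\calY$. For $\phi\in\Phi$ and $y,z\in\calY$, define
\[
\phi^*(z)=\max_{y\in\calY}\big(\langle y,z\rangle-\phi(y)\big),\qquad G(y,z)=\phi(y)+\phi^*(z)-\langle y,z\rangle .
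\]
Then $\phi$ and $\phi^*$ take values in $[0,d]$, $0\le G\le2d$, and $\min_zG(y,z)=0$. The value $G(y,z)$ is the regret of predicting $z$ for input $y$ at the prices $\phi^*$. We regard two inputs as close if their regrets are comparable, as measured by the pseudometric
\[
\delta_t(y,y')=\max_{z\in\calY}\Big|\ln\frac{G(y,z)+t}{G(y',z)+t}\Big|,
\]
which is nonincreasing in $t>0$.

\begin{lemma}\label{lem:net}
For all $\phi\in\Phi$ and $t,\theta\in(0,1]$, the space $(\calY,\delta_t)$ has a $\theta$-net of size at most $Ct^{-d/2}\theta^{-(d+1)}$.
\end{lemma}

\paragraph{The Tree of Bins.}
For $1\le\ell\le D$, let $T_\ell$ be a $\theta_\ell$-net for $\delta_{2^{-\ell}}$, of size at most $Ck_\ell$. Link each point of $T_{\ell+1}$ to a $\delta_{2^{-\ell}}$-nearest point of $T_\ell$, and link $T_1$ to a root at level $0$. Delete the nodes with no descendant in $T_D$. The leaves $T_D$ are the bins, and the discretizer $h$ maps $y$ to its first $\delta_{2^{-D}}$-nearest leaf.

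For $y\in\calY$ and a leaf $y'$, let $\lambda=\lambda(y,y')$ be the deepest level at which $h(y)$ and $y'$ have the same ancestor, with $\lambda=D$ if $h(y)=y'$. If $\lambda\ge1$, the triangle inequality gives $\delta_{2^{-\lambda}}(y,y')\le2\sum_\ell\theta_\ell\le2$. Using $G\le2d$ when $\lambda=0$, we get for all $z$
\begin{equation}\label{eq:compare}
G(y,z)\le C\big(G(y',z)+2^{-\lambda}\big),\qquad G(y',z)\le C\big(G(y,z)+2^{-\lambda}\big).
\end{equation}

Next we make the tree binary. At each node of level $\ell-1$, merge its children in pairs in rounds $j=1,2,\dots$, carrying over an unpaired one, until one remains; this one replaces the node. A merge in round $j$ creates a \emph{fork} $I$ of type $(\ell,j)$, with children $I_0,I_1$. Forks of the same type have disjoint sets of leaves, and their number is at most $|T_\ell|2^{1-j}\le Ck_\ell2^{-j}$. All leaves below a fork of type $(\ell,j)$ share their ancestor at level $\ell-1$. We give this fork the noise scale
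\[
b_I=\frac{4j^2}{\eps\theta_\ell},
\]
so that $\sum_I1/b_I\le\eps/2$ along every path from the root to a leaf.

\subsection{Privacy via Chained Selection and Tree Counts}

Algorithm~\ref{alg} builds one tree for each group. For a fork $I$ in the tree of group $a$, its \emph{noisy counts} on a sample are the numbers of group-$a$ records whose bins lie below $I_0$ and below $I_1$, each with independent $\mathrm{Laplace}(0,b_I)$ noise added.

\begin{algorithm}[t]
\caption{Exactly Fair and Private Post-Processing}\label{alg}
\begin{algorithmic}[1]
\Require Regressor $f$, sample $S$, criterion $\calC$, privacy budget $\eps$
\State Split $S$ by index into $S_1,S_2,S_3$, each of size $m=\lfloor n/3\rfloor$
\State Add $\mathrm{Laplace}(0,4/m\eps)$ noise to the group frequencies of $S_1$ \Comment{Step 1}
\State Let $\tilde w$ be an $\ell_1$-nearest probability vector to the result
\State Select $\phi=(\phi_a)\in\Phi^K$ from $S_1$ by chained selection
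\State Build the tree and discretizer $h_a$ of each $\phi_a$
\For{each fork $I$ of each tree} \Comment{Step 2}
\State $(y_0,y_1)\gets$ positive parts of the noisy counts of $I$ on $S_2$
\State $u_I\gets y_0/(y_0+y_1)$, or $1/2$ if both vanish
\EndFor
\State $\tilde r_a\gets$ law of the leaf reached in tree $a$ by moving from each $I$ to $I_0$ with probability $u_I$
\State $\tilde\pi\gets$ minimizer of $\mathrm P(\tilde r,\tilde w)$, with second marginals $\tilde q\in\calC$
\State $\check N_I\gets$ noisy counts of $I$ on $S_3$, for every fork $I$ \Comment{Step 3}
\State \Return the regressor $\bar f$ defined by the trees, $(u_I)$, $(\check N_I)$ and $\tilde\pi$
\end{algorithmic}
\end{algorithm}

\paragraph{Step 1 \textnormal{(Learn the Bins)}.}
For $\phi\in\Phi^K$ and $q\in\calC$, let
\[
\Psi(\phi,q)=\sum_a\tilde w_a\int\Big(\phi_a^*(z)-\frac{|z|^2}2\Big)dq_a(z),\qquad \Psi(\phi)=\max_{q\in\calC}\Psi(\phi,q).
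\]
The dual objective of $\mathrm P(r,\tilde w)$ and its empirical version are
\[
J(\phi)=\sum_a\tilde w_a\int\phi_a\,dr_a+\Psi(\phi),\qquad
\hat J(\phi)=\frac1m\sum_{(x,a)\in S_1}\phi_a(f(x,a))+\Psi(\phi).
\]
By the theorem of \citet{bronshtein}, uniformly bounded and uniformly Lipschitz convex functions on $\calY$ have sup-norm $t$-nets of log-cardinality $O(t^{-d/2})$. So $\Phi^K$ has $d2^{-\ell}$-nets $\calN_\ell$, $0\le\ell\le D$, with $|\calN_0|=1$ and $\ln|\calN_\ell|\le CK2^{\ell d/2}$. Link each element of $\calN_\ell$ to a nearest one of $\calN_{\ell-1}$, and delete those with no descendant in $\calN_D$.

The score $s(\nu)$ of a node is the minimum of $\hat J$ over the leaves below it. \emph{Chained selection} descends from the root to a leaf. At level $\ell$ it chooses the child $\nu$ with probability proportional to $\exp(-\eta_\ell s(\nu))$, where $\eta_\ell=m\eps\theta_\ell2^\ell/(32d)$. Deeper choices have more candidates, but these are closer together, so one record affects them less.

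\paragraph{Steps 2 and 3 \textnormal{(Compute the Transports and Correct Their Inputs)}.}
Step 2 estimates the distributions and solves $\mathrm P$ on the estimates. Step 3 releases a fresh set of noisy counts, which steer the true distributions onto the estimates.

\paragraph{Post-Processed Fair Regressor.}
On input $(x,a)$, the regressor $\bar f$ computes the bin $h_a(f(x,a))$ and walks down tree $a$ from the root. At a fork $I$, it moves to $I_0$ with probability
\[
\begin{cases}
\gamma_{I,s}:=g_s(\check N_I+e_s)&\text{if the input's bin lies below }I_s,\\
u_I&\text{if the input's bin does not lie below }I,
\end{cases}
\]
and otherwise to $I_1$. Here $g_s$ is \eqref{eq:rule} with parameters $(u_I,b_I)$, and $e_0=(1,0)$, $e_1=(0,1)$ count the input as one more sample. The walk ends at a leaf $V'$, and $\bar f$ outputs a draw from $\tilde\pi_a(\cdot\mid V')$.

The accuracy of these steps is governed by
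\begin{equation}\label{eq:E}
\calE=2^{-D}+\sum_{\ell=1}^D2^{-\ell}\Big(\sqrt{\frac{Kk_\ell}n}+\frac{Kk_\ell}{n\eps\theta_\ell}\Big).
\end{equation}

\begin{theorem}\label{thm:steps}
For every $\mu$ and an independent test point, Algorithm~\ref{alg} satisfies:
\begin{enumerate}
\item[(a)] $\E\|w-\tilde w\|_1+\E[J(\phi)-\min_{\Phi^K}J]\le C\calE$;
\item[(b)] given the outputs of Steps 1 and 2 and given $A=a$, the leaf $V'$ has law exactly $\tilde r_a$;
\item[(c)] $\E\,2^{-\lambda(V,V')}\le C\calE$.
\end{enumerate}
\end{theorem}

\subsection{Statistical Analysis}\label{sec:thm}

\begin{theorem}\label{thm:main}
For every criterion $\calC$, Algorithm~\ref{alg} is $\eps$-DP and marginally fair. For every $\mu$,
\begin{equation}\label{eq:risk}
\E R(\bar f)-R^*_\calC\le CL\left(\sqrt{\frac Kn}+\Big(\frac K{n\eps}\Big)^{2/\max(d,2)}\right)+2\sqrt d\;\E|f(X,A)-f^*(X,A)|,
\end{equation}
where $L=\ln^9n$ if $d\in\{2,4\}$ and $L=1$ otherwise.

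Moreover, let $\bar q_a$ be the output law of the trained regressor $\bar f$ on group $a$, and let $\tilde q\in\calC$ be as in the algorithm. For $\beta\in(0,1)$, with probability at least $1-\beta$, for all $a$,
\begin{equation}\label{eq:expost}
\dKS(\bar q_a,\tilde q_a)\le C\ln^2\Big(\frac{nK}\beta\Big)\left(\frac{\ln n}{\sqrt{nw_a}}+\frac{\sqrt k}{nw_a\eps}\right).
\end{equation}
\end{theorem}

The three terms of \eqref{eq:risk} come from sampling, privacy, and the error of $f$. There is no dependence on the smallest group. For $d=1$ the privacy term is $K/n\eps$, with no logarithm. For $d\ge3$ it is the square of the rate for private estimation in $W_1$.

Inequality \eqref{eq:expost} concerns the single model that is deployed. For $\calC_\alpha$, its parity violation is at most $\alpha$ plus twice the largest right-hand side. The corresponding bound of \citet{xian} has the sampling term $\sqrt{k/nw_a}$; here that term has no factor $\sqrt k$. Since $k\le Cn\eps/K$ when $\rho<1$, the slack for groups of comparable size is $\widetilde O(\sqrt{K/n\eps})$ in every dimension.

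\begin{remark}[Fairness on the Training Set]
Suppose all three steps use the whole of $S$, with budget $\eps/3$ each, and the shift $e_s$ is dropped. Then for every fixed $S$ containing all groups, the empirical output laws, averaged over the coins alone, lie in $\calC$. The proof of Theorem~\ref{thm:steps}(b) applies to the empirical distributions, for which the identity $\E\xi_I=0$ used there is Lemma~\ref{lem:switch}(a).
\end{remark}

\begin{remark}[Computation]
Chained selection, as stated, takes exponential time. Exactness does not rely on it, and for $d=1$ it saves only logarithms. In that case $G$ is $1$-Lipschitz in $y$, so the tree of dyadic intervals satisfies \eqref{eq:compare} for every $\phi$. We can then skip the selection and take $\phi$ to be a minimizer of $J$ in the analysis. With $k_\ell=2^\ell$ in \eqref{eq:E}, the rate becomes $O(\sqrt{K/n}+K\ln^3n/n\eps)$. For $\calC_0$, Step 2 is an average of quantile functions, so this variant is efficient.
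\end{remark}

\section{Lower Bound}\label{sec:lower}

The rate cannot be improved, even when the Bayes regressor is known and the groups are equally likely.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, let $X$ take values in $\calY$, and let $f(x,a)=x$. For every $\eps$-DP algorithm that is marginally fair for $\calC_0$, there is a distribution with $Y=X$ and $w_a=1/K$ on which
\[
\E R(\bar f)-R^*_{\calC_0}\ge c\min(1,\rho).
\]
\end{theorem}

Hence the minimax excess risk of exactly fair private post-processing is $\Theta(\min(1,\rho))$ for $d\notin\{2,4\}$, and is within a polylogarithmic factor of this otherwise. The privacy term arises when all groups have the same distribution. A private algorithm cannot rule out a surplus of mass $K/n\eps$ at any given location, so it must move about that much mass at every location.

\section{Conclusion and Future Work}

We showed that pure differential privacy forces no systematic violation of statistical parity in attribute-aware regression, and we determined the excess risk at which parity can be met exactly. The same algorithm privately transports an arbitrary distribution on the cube exactly onto a given target.

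Three questions remain. One is whether the rate can be attained in polynomial time for each fixed $d$. Another is the correct power of the logarithm for $d=2$ and $4$. Finally, our lower bound is for exact parity, and weaker criteria may allow faster rates.

\begin{thebibliography}{99}\small
\bibitem[Agarwal(2020)]{agarwal} S. Agarwal. Trade-offs between fairness and privacy in machine learning. 2020.
\bibitem[Arya et~al.(2017)]{afm} S. Arya, G. da Fonseca, D. Mount. On the combinatorial complexity of approximating polytopes. \emph{Discrete Comput. Geom.}, 2017.
\bibitem[B{\l}asiok et~al.(2019)]{bbns} J. B{\l}asiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. \emph{SODA}, 2019.
\bibitem[Boedihardjo et~al.(2024)]{bsv} M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. \emph{Probab. Theory Related Fields}, 2024.
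\bibitem[Bonnesen and Fenchel(1934)]{bf} T. Bonnesen, W. Fenchel. \emph{Theorie der konvexen K\"orper}. Springer, 1934.
\bibitem[Bronshtein(1976)]{bronshtein} E. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 1976.
\bibitem[Burkholder(1988)]{burk} D. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 1988.
\bibitem[Calmon et~al.(2025)]{calmon} F. Calmon, E. Du, C. Dwork, B. Finley, G. Franguridi. Debiasing functions of private statistics in postprocessing. arXiv:2502.13314, 2025.
\bibitem[Chizat et~al.(2020)]{chizat} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard, G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\bibitem[Chzhen et~al.(2020)]{chzhen} E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Fair regression with Wasserstein barycenters. \emph{NeurIPS}, 2020.
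\bibitem[Chzhen and Schreuder(2022)]{cs} E. Chzhen, N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Ann. Statist.}, 2022.
\bibitem[Cummings et~al.(2019)]{cummings} R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. \emph{UMAP Adjunct}, 2019.
\bibitem[Dereich et~al.(2013)]{dss} S. Dereich, M. Scheutzow, R. Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2013.
\bibitem[Dudley(1974)]{dudley} R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 1974.
\bibitem[Dwork et~al.(2006)]{dwork} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Frank(1979)]{frank} M. Frank. On the simultaneous associativity of $F(x,y)$ and $x+y-F(x,y)$. \emph{Aequationes Math.}, 1979.
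\bibitem[Gaillard and Gerchinovitz(2015)]{gg} P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem[Ghoukasian and Asoodeh(2024)]{ga} H. Ghoukasian, S. Asoodeh. Differentially private fair binary classifications. arXiv:2402.15603, 2024.
\bibitem[Gu et~al.(2025)]{gu} A. Gu et al. Differentially private Wasserstein barycenters. Preprint, 2025.
\bibitem[Hallin et~al.(2021)]{hallin} M. Hallin, E. del Barrio, J. Cuesta-Albertos, C. Matr\'an. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.}, 2021.
\bibitem[He et~al.(2023)]{hvz} Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. \emph{COLT}, 2023.
\bibitem[Jagielski et~al.(2019)]{jagielski} M. Jagielski et al. Differentially private fair learning. \emph{ICML}, 2019.
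\bibitem[Khalili et~al.(2021)]{khalili} M. Khalili, X. Zhang, M. Abroshan, S. Sojoudi. Improving fairness and privacy in selection problems. \emph{AAAI}, 2021.
\bibitem[Lalanne et~al.(2026)]{lalanne} C. Lalanne, D. Rodr\'iguez-V\'itores, F. Iutzeler, J.-M. Loubes. Minimax private estimation of smooth optimal-transport maps. arXiv:2606.04683, 2026.
\bibitem[Le~Gouic et~al.(2020)]{legouic} T. Le Gouic, J.-M. Loubes, P. Rigollet. Projection to fairness in statistical learning. Preprint, 2020.
\bibitem[McSherry and Talwar(2007)]{mt} F. McSherry, K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Say et~al.(2025)]{say} L. Say, C. Denis, R. Pinot. Fairness meets privacy: integrating differential privacy and demographic parity in multi-class classification. arXiv:2511.18876, 2025.
\bibitem[Vovk et~al.(2005)]{vovk} V. Vovk, A. Gammerman, G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
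\bibitem[Wang et~al.(2026)]{wang} W. Wang, X. Zhang, R. Wong. Fair regression under approximate demographic parity. arXiv:2610.25796, 2026.
\bibitem[Xian et~al.(2024)]{xian} R. Xian, Q. Li, G. Kamath, H. Zhao. Differentially private post-processing for fair regression. arXiv:2405.04034, 2024.
\bibitem[Xue and Yu(2026)]{xy} G. Xue, Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392, 2026.
\end{thebibliography}

\appendix

\section{The Relabeling Rule and the Adapted Bins}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Dividing counts and noise by $6b$ reduces the lemma to $b=1/6$, where $g_s=\calL\Gamma_s$. Write $M_s=P_s/\Lambda$ and $H_s(x)=x_s\Gamma_s(x)$.

\paragraph{Identities.}
Direct computation gives, for all $x\in\RR^2$,
\begin{equation}\label{eq:Lambda}
x_+\Lambda(v,x)=e^{-vx_+}(e^{x_0}-1)+1-e^{-x_1}=x_0P_0+x_1P_1,\qquad \partial_v\Lambda=-x_0P_0 .
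\end{equation}
Dividing by $\Lambda$ and integrating over $v\in[0,u]$,
\begin{equation}\label{eq:H}
H_0(x)+H_1(x)=ux_+,\qquad H_0(x)=\ln\Lambda(0,x)-\ln\Lambda(u,x).
\end{equation}
Since $\Lambda(0,x)=e^{x_0}\Lambda(1,x)$, taking $u=1$ gives $H_s=x_s$. Hence $\int_0^1M_s(v,x)\,dv=1$ when $x_s\ne0$, and by continuity for all $x$.

\paragraph{Range of $g_s$.}
For fixed $v$, each of $P_0,P_1,\Lambda$ is a positive mixture of functions $e^{\langle\xi,x\rangle}$ with $\xi\in[-1,1]^2$. So each of its partial derivatives in $x$ is bounded in absolute value by the function itself. The Leibniz rule applied to $P_s=M_s\Lambda$ then shows inductively that derivatives of $M_s$ of order $i$ are bounded in absolute value by $c_iM_s$, where
\[
c_0=1,\qquad c_i=1+\sum_{j<i}\binom ijc_j,\qquad (c_1,c_2,c_3,c_4)=(2,6,26,150).
\]
Thus $|\calL M_s-M_s|\le(12/36+150/36^2)M_s<M_s/2$, so $\calL M_s>0$. It follows that $g_s=\int_0^u\calL M_s\,dv$ and $1-g_s=\int_u^1\calL M_s\,dv$ are nonnegative. It also follows that $\Gamma_s$ and its derivatives up to order four are bounded by $150$.

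\paragraph{Parts (a) and (b).}
If $\varphi$ is bounded with two bounded continuous derivatives and $\zeta\sim\mathrm{Laplace}(0,b)$, integrating by parts twice gives $\E[(\varphi-b^2\varphi'')(x+\zeta)]=\varphi(x)$. Applying this in each coordinate, $\bar g_s=\Gamma_s$. So (a) is the first identity in \eqref{eq:H}.

Part (b) is trivial if $x=0$. Otherwise, by \eqref{eq:Lambda} and \eqref{eq:H},
\[
e^{-H_0}=\frac{e^{-ux_+}(1-e^{-x_0})+e^{-x_0}(1-e^{-x_1})}{1-e^{-x_+}}\le e^{-ux_+}+e^{-x_0},
\]
so $H_0\ge\min(x_0,ux_+)-\ln2$. The left side of (b) equals $x_0+ux_+-2H_0\le|x_0-ux_+|+2\ln2$, and $2\ln2<9/6$.

\paragraph{Part (c).}
The derivatives of $\ln\Lambda$ in $x$ of orders one to four are polynomials in ratios $\partial^\alpha\Lambda/\Lambda\in[-1,1]$. By \eqref{eq:H}, the derivatives of $H_s$ of these orders are therefore bounded by a constant. The product rule gives
\[
y_sg_s(y)=\calL H_s(y)+\tfrac1{18}\,\partial_{s}\big(1-\tfrac1{36}\partial_{1-s}^2\big)\Gamma_s(y),
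\]
so $|y_sg_s(y)-H_s(y)|\le C$. As $0\le g_s\le1$ and $H_s$ is Lipschitz, $|x_sg_s(y)-H_s(x)|\le C(1+\|y-x\|_1)$. Add the bounds for $(s,y)=(0,y)$ and $(1,y')$, and use \eqref{eq:H}.
\end{proof}

For Lemma~\ref{lem:net} we need Minkowski's centroid theorem \citep{bf}: a convex body $B\subset\RR^d$ with centroid $\bar z$ contains $\bar z-(z-\bar z)/d$ for every $z\in B$. Consequently, an affine function that is nonnegative on $B$ is, throughout $B$, at most $d+1$ times its value at $\bar z$.

\begin{proof}[Proof of Lemma~\ref{lem:net}]
The set $B(y)=\{z\in\calY:G(y,z)\le t\}$ is a convex body, because $G(y,\cdot)$ is convex and continuous with minimum $0$. Let $\bar z(y)$ be its centroid. Partition $[0,2]^d$ into at most $Ct^{-d/2}$ sets of diameter at most $2\sqrt t$, and classify each $y$ by the set containing $y+\bar z(y)$. If $y,y'$ are in the same class, with centroids $\bar z,\bar z'$, then
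\[
\langle y-y',\bar z-\bar z'\rangle\le\tfrac14|y-y'+\bar z-\bar z'|^2\le t .
\]

The function $F(z)=G(y,z)-G(y',z)$ is affine, with gradient $y'-y$. It is at most $t$ on $B(y)$ and at least $-t$ on $B(y')$. Hence
\[
F(\bar z')=F(\bar z)+\langle y-y',\bar z-\bar z'\rangle\le2t .
\]
The centroid theorem, applied to $F+t$, gives $F\le(3d+2)t$ on $B(y')$.

Now let $z\in\calY\setminus B(y')$ and $\tau=t/G(y',z)\in(0,1)$. Choose $z_0$ with $G(y',z_0)=0$, so that $F(z_0)\ge0$. By convexity, $(1-\tau)z_0+\tau z\in B(y')$. Thus $\tau F(z)\le(3d+2)t$, that is, $F(z)\le(3d+2)G(y',z)$. With $\kappa=3d+3$, the two cases give
\begin{equation}\label{eq:class}
G(y,z)+t\le\kappa\,(G(y',z)+t)\qquad\text{for all }z\text{ and all }y,y'\text{ in one class}.
\end{equation}

It remains to refine each class. Fix $y_0$ in it, and give the $(d+1)$-dimensional space of affine functions the norm $\|F\|=\max_z|F(z)|/(G(y_0,z)+t)$. By \eqref{eq:class}, the functions $F_y=G(y,\cdot)-G(y_0,\cdot)$ for $y$ in the class have norm at most $\kappa$. By comparing volumes, a maximal $(\theta/\kappa)$-separated subset of them has at most $(1+2\kappa^2/\theta)^{d+1}$ elements. If $\|F_y-F_{y'}\|\le\theta/\kappa$, then \eqref{eq:class} gives
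\[
|G(y,z)-G(y',z)|\le\theta\min\big(G(y,z)+t,\,G(y',z)+t\big),
\]
so $\delta_t(y,y')\le\theta$. The union of these subsets over the classes gives the net.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
\emph{Part (a).} Projection at most doubles the $\ell_1$ error, so
\[
\E\|w-\tilde w\|_1\le2\sqrt{K/m}+8K/m\eps\le C\calE .
\]

Sampling one of $N$ options with probabilities proportional to $e^{-\eta s}$ gives expected score at most $\min s+(\ln N)/\eta$. The score of a node is the least score of its children. Summing over the levels,
\[
\E\Big[\hat J(\phi)-\min_{\calN_D}\hat J\Big]\le\sum_{\ell=1}^D\frac{\ln|\calN_\ell|}{\eta_\ell}\le C\sum_{\ell=1}^D2^{-\ell}\frac{K2^{\ell d/2}}{n\eps\theta_\ell}\le C\calE .
\]

For $\nu\in\Phi^K$, let $\hat\E\nu$ be the average of $\nu_a(f(x,a))$ over $S_1$. Then
\[
|\hat J(\nu)-J(\nu)|\le|\hat\E\nu-\E\nu_A(V)|+d\|w-\tilde w\|_1 .
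\]
Each leaf is the root plus one increment per level. At level $\ell$ there are at most $|\calN_\ell|$ increments, each bounded by $2d2^{-\ell}$. Hoeffding's maximal inequality, applied at each level, gives
\[
\E\max_{\nu\in\calN_D}|\hat\E\nu-\E\nu_A(V)|\le C\sum_{\ell=0}^D2^{-\ell}\sqrt{K2^{\ell d/2}/m}\le C\calE .
\]
Finally, $J$ is $2$-Lipschitz in the sup norm, so $\min_{\calN_D}J\le\min_{\Phi^K}J+2d2^{-D}$. Together these bounds prove (a).

\medskip\noindent\emph{Part (b).} Condition on Steps 1 and 2, and fix $a$. For a node $I$, let $r_I$ be the probability that $h_a(V)$ lies below $I$ given $A=a$. Let $N_I$ be the number of group-$a$ records of $S_3$ below $I$.

Take any function $\chi$ from the leaves to $[0,1]$. Extend it to the forks by $\chi(I)=u_I\chi(I_0)+(1-u_I)\chi(I_1)$, so that its value at the root is $\int\chi\,d\tilde r_a$. Given the released counts, all inputs whose bins lie below $I$ reach $I$ with the same probability $R_I\in[0,1]$. This probability depends only on the counts at the proper ancestors of $I$.

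A step of the walk that moves to $I_0$ with probability $\gamma$ changes $\chi$ by $(\gamma-u_I)(\chi(I_0)-\chi(I_1))$ on average. This is zero once the walk has left the path to the input's bin. Summing over the steps,
\begin{equation}\label{eq:mart}
\E[\chi(V')\mid A=a,(\check N_I)_I]-\int\chi\,d\tilde r_a=\sum_IR_I\big(\chi(I_0)-\chi(I_1)\big)\xi_I,
\end{equation}
where $\xi_I=r_{I_0}\gamma_{I,0}+r_{I_1}\gamma_{I,1}-r_Iu_I$. We may ignore forks with $r_I=0$.

Reveal the size of group $a$ in $S_3$. Then reveal the true counts and the noise of each fork in turn, ancestors first. Before the turn of $I$, both $R_I$ and $N_I$ are known. The pair $(N_{I_0},N_{I_1})$ is conditionally multinomial, with $N_I$ trials and probabilities $p_s=r_{I_s}/r_I$. Let $x$ be multinomial with $N_I+1$ trials and the same probabilities. Comparing probability mass functions shows that, conditionally on the past, every function $F$ satisfies
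\begin{equation}\label{eq:bias}
p_s\,\E F\big((N_{I_0},N_{I_1})+e_s\big)=\frac{\E[x_sF(x)]}{N_I+1}.
\end{equation}
By \eqref{eq:bias} and Lemma~\ref{lem:switch}(a), the conditional mean of $\xi_I$ is
\[
r_I\Big(\frac{\E[x_0\bar g_0(x)+x_1\bar g_1(x)]}{N_I+1}-u_I\Big)=0 .
\]
So the summands of \eqref{eq:mart} are martingale differences, and their sum has mean zero. As $\chi$ was arbitrary, (b) follows.

\medskip\noindent\emph{Part (c).} Put $N=mw_a$. Given $A=a$ and the released counts, the walk leaves the input's path at $I$ with probability at most $r_{I_0}(1-\gamma_{I,0})+r_{I_1}\gamma_{I,1}$. By \eqref{eq:bias} and Lemma~\ref{lem:switch}(b), the mean of this quantity given $N_I$ is at most
\begin{equation}\label{eq:leave}
r_I\Big(|p_0-u_I|+\frac1{2\sqrt{N_I+1}}+\frac{9b_I}{N_I+1}\Big).
\end{equation}
Since $N_I\sim\mathrm{Binomial}(m,w_ar_I)$, we have $\E[1/(N_I+1)]\le1/(Nr_I)$. The numbers $y_0,y_1$ of Step 2 satisfy $(1-u_I)y_0=u_Iy_1$, so
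\[
r_I|p_0-u_I|=|(1-u_I)r_{I_0}-u_Ir_{I_1}|\le|r_{I_0}-y_0/N|+|r_{I_1}-y_1/N| .
\]
Over Step 2, each term on the right has mean at most $\sqrt{r_I/N}+b_I/N$. Hence, given Step 1, the mean of \eqref{eq:leave} is at most $C(\sqrt{r_I/N}+b_I/N)$.

Leaving at a fork of type $(\ell,j)$ gives $\lambda\ge\ell-1$, and never leaving gives $\lambda=D$. There are at most $Ck_\ell2^{-j}$ forks of this type, and their masses $r_I$ sum to at most $1$. By the Cauchy--Schwarz inequality,
\[
\E[2^{-\lambda}\mid A=a]\le2^{-D}+C\sum_{\ell=1}^D2^{-\ell}\sum_{j\ge1}\Big(\sqrt{\frac{k_\ell2^{-j}}{mw_a}}+\frac{k_\ell2^{-j}j^2}{mw_a\eps\theta_\ell}\Big).
\]
The sums over $j$ converge. Multiply by $w_a$, sum over $a$, and use $\sum_a\sqrt{w_a}\le\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the four claims in order.

\paragraph{Privacy.}
The vector $\tilde w$ is $\eps/2$-DP by the Laplace mechanism. Fix it, and consider the choice of a child $\nu'$ of a node $\nu$ at level $\ell-1$. The sampling probabilities do not change if we replace $s(\nu')$ by
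\[
s(\nu')-\hat\E\nu=\min_{\text{leaves }\phi\text{ below }\nu'}\big(\hat\E\phi-\hat\E\nu+\Psi(\phi)\big).
\]
Every such leaf is within $4d2^{-\ell}$ of $\nu$ in the sup norm. So one substitution changes this quantity by at most $\Delta_\ell=8d2^{-\ell}/m$. The choice is therefore DP with parameter $2\eta_\ell\Delta_\ell=\eps\theta_\ell/2$, and Step 1 is $\eps$-DP in $S_1$.

In Steps 2 and 3, a substitution subtracts one from the counts along one path and adds one along another. The privacy loss is at most the sum of $1/b_I$ over the two paths, which is at most $\eps$. Each record is used in at most one step, and $\bar f$ depends only on the outputs of the steps. So the algorithm is $\eps$-DP.

\paragraph{Marginal Fairness.}
By Theorem~\ref{thm:steps}(b), given Steps 1 and 2 and $A=a$, the pair $(V',\bar f(X,A))$ has law $\tilde\pi_a$. The conditional output laws are thus $\tilde q\in\calC$. Their average lies in $\calC$, which is convex and weakly compact.

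\paragraph{Error Bound.}
Condition on Steps 1 and 2, and let $G_a$ be the regret function of the selected $\phi_a$. For a plan $\pi$ with first marginals $r'$ and second marginals $q\in\calC$, define
\[
\gap(\pi)=\sum_a\tilde w_a\int G_a\,d\pi_a+\big(\Psi(\phi)-\Psi(\phi,q)\big).
\]
Both terms are nonnegative. Let $\gap^*(r')$ be the least gap of a plan for $r'$. Expanding the definitions,
\begin{equation}\label{eq:gap}
\gap(\pi)=\frac12\cost_{\tilde w}(\pi)+\sum_a\tilde w_a\int\Big(\phi_a(y)-\frac{|y|^2}2\Big)dr'_a(y)+\Psi(\phi).
\end{equation}
So among plans with the same first marginals, minimizing the cost and minimizing the gap are equivalent.

Kantorovich duality states that the maximum of $\int\langle y,z\rangle\,d\pi_a$ over couplings of $r_a$ and $q_a$ is $\min_{\psi\in\Phi}(\int\psi\,dr_a+\int\psi^*dq_a)$. The sets $\Phi^K$ and $\calC$ are convex and compact. The function $\Psi(\cdot,\cdot)$ is continuous, convex in its first argument, and affine in its second. Sion's minimax theorem lets us exchange the minimum over $\Phi^K$ with the maximum over $\calC$, which gives
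\[
\min_{\Phi^K}J=\max_{\text{plans }\pi\text{ for }r}\ \sum_a\tilde w_a\int\Big(\langle y,z\rangle-\frac{|z|^2}2\Big)d\pi_a .
\]
Comparing with \eqref{eq:gap}, we get $\gap^*(r)=J(\phi)-\min J$.

Let $\sigma_a$ be the law of $(V,V')$ given $A=a$, averaged over Step 3. By Theorem~\ref{thm:steps}(b), it couples $r_a$ with $\tilde r_a$. Put $\tau=\sum_a\tilde w_a\int2^{-\lambda}d\sigma_a$. We use this coupling twice.

First, draw $(V,Z)$ from an optimal plan for $\mathrm P(r,\tilde w)$, and draw $V'$ from $\sigma_a(\cdot\mid V)$. The laws of $(V',Z)$ form a plan for $\tilde r$ with the same second marginals. By \eqref{eq:compare},
\[
\gap(\tilde\pi)=\gap^*(\tilde r)\le C\big(\gap^*(r)+\tau\big).
\]
Second, let $\bar\pi_a$ be the law of $(V,\bar f(X,A))$ given $A=a$, averaged over Step 3. Then $\bar\pi$ is a plan for $r$ with the same second marginals as $\tilde\pi$. By \eqref{eq:compare} again, $\gap(\bar\pi)\le C(\gap(\tilde\pi)+\tau)$. Writing $\mathrm P(\cdot,\cdot)$ also for the optimal value, \eqref{eq:gap} yields
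\[
\cost_{\tilde w}(\bar\pi)-\mathrm P(r,\tilde w)=2\big(\gap(\bar\pi)-\gap^*(r)\big)\le C\big(J(\phi)-\min J+\tau\big).
\]
Replacing $\tilde w$ by $w$ changes $\tau$, and the cost of any plan, by at most $d\|w-\tilde w\|_1$. Taking expectations and using Theorem~\ref{thm:steps}(a) and (c),
\[
\E|\bar f-f|^2\le\mathrm P(r,w)+C\calE ,
\]
where regressors are evaluated at $(X,A)$. Every fair regressor $g$ defines a plan for $r$, so $\E|g-f|^2\ge\mathrm P(r,w)$. Therefore
\[
\E R(\bar f)-R(g)=\E|\bar f-f|^2-\E|g-f|^2+2\E\langle\bar f-g,f-f^*\rangle\le C\calE+2\sqrt d\,\E|f-f^*| .
\]

It remains to bound $\calE$. Risks are at most $d$, so we may assume $\rho<1$. Then $\rho/2\le2^{-D}\le\rho$, $D\le C\ln n$, and $k\le Cn\eps/K$. The two sums in \eqref{eq:E} are
\[
\sqrt{\frac Kn}\sum_{\ell=1}^D2^{\ell(d/4-1)}\theta_\ell^{-(d+1)/2}
\qquad\text{and}\qquad
\frac K{n\eps}\sum_{\ell=1}^D2^{\ell(d/2-1)}\theta_\ell^{-(d+2)} .
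\]
The factor $1/\theta_\ell$ grows only polynomially with the distance of $\ell$ from either end of the range. So when the exponent of $2$ is nonzero, a sum is within a constant factor of its first or last term. The first expression is at most $C\sqrt{K/n}$ for $d\le3$, $CD^6\sqrt{K/n}$ for $d=4$, and $C2^{-D}\sqrt{Kk/n}\le C\rho$ for $d\ge5$. The second is at most $CK/n\eps$ for $d=1$, $CD^9K/n\eps$ for $d=2$, and $C2^{-D}Kk/n\eps\le C\rho$ for $d\ge3$. This proves \eqref{eq:risk}.

\paragraph{Fairness of the Trained Model.}
Condition on Steps 1 and 2, fix $a$ and a Borel set $B$, and put $N=mw_a$. Take $\chi(y')=\tilde\pi_a(B\mid y')$ in \eqref{eq:mart}, whose left side becomes $\bar q_a(B)-\tilde q_a(B)$. Lemma~\ref{lem:switch}(c) with $x=N(r_{I_0},r_{I_1})$, together with $b_I\ge1$, gives
\[
N|\xi_I|\le C\big(b_I+\|\check N_I-x\|_1\big).
\]
Each coordinate of $\check N_I-x$ is a centered binomial of variance at most $Nr_I$, plus Laplace noise. By Bernstein's inequality, $\|\xi_I\|_{L^p}\le Cp(\sqrt{r_I/N}+b_I/N)$ for $p\ge2$.

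For martingale differences $d_I$ and $p\ge2$, the inequality of \citet{burk} and the triangle inequality in $L^{p/2}$ give $\|\sum d_I\|_{L^p}\le(p-1)(\sum\|d_I\|_{L^p}^2)^{1/2}$. The binary tree has depth at most $\sum_\ell\lceil\log_2|T_\ell|\rceil\le CD^2$, so $\sum_Ir_I\le CD^2$. Also, $\sum_Ib_I^2\le C\eps^{-2}\sum_\ell k_\ell\theta_\ell^{-2}\le Ck/\eps^2$. Hence
\[
\|\bar q_a(B)-\tilde q_a(B)\|_{L^p}\le Cp^2\Big(\frac D{\sqrt N}+\frac{\sqrt k}{N\eps}\Big).
\]
By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-p}$.

In each coordinate, take the open and closed lower half-lines ending at the $i/n$-quantiles of $\tilde q_a$, together with $\emptyset$ and $\RR$. Every lower orthant lies between two products of such sets whose $\tilde q_a$-masses differ by at most $d/n$. There are at most $K(2n+2)^d$ products over all groups. A union bound with $p=C\ln(nK/\beta)$ gives \eqref{eq:expost}.
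\end{proof}

\section{Proof for Section~\ref{sec:lower}}

We use the following standard consequence of privacy.

\begin{lemma}\label{lem:transfer}
Let $F\ge0$ satisfy $F(S)\le e^\eps F(S')$ whenever $S,S'$ differ in one record. If $\mu,\mu'$ are within total variation distance $\tau$, then $\E_{S\sim\mu'^n}F\le e^{2n\eps\tau}\,\E_{S\sim\mu^n}F$.
\end{lemma}

\begin{proof}
Change the law of one record at a time. Averaged over the other records, $F$ is a function of this record whose supremum is at most $e^\eps$ times its infimum. So its mean grows by a factor of at most $1+\tau(e^\eps-1)\le e^{2\eps\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove a lower bound for each term of $\rho$. Each construction is supported on finitely many points, and we round predictions to the nearest one by a fixed rule. Rounding preserves exact parity. Let $T_a(i,j)$ be the probability, given $S$, that the prediction for input $(i,a)$ is rounded to point $j$. Every sum of such probabilities satisfies the hypothesis of Lemma~\ref{lem:transfer}.

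\paragraph{Privacy Term.}
Let $\gamma=\min(1/2,K/n\eps)$, and let $M$ be an integer with $2\le M\le1/\gamma$. Take $M$ grid points of $\calY$ with pairwise distances at least $M^{-1/d}$. Under $\mu_0$, let $A$ and $X$ be independent and uniform, so that $R^*_{\calC_0}=0$. Define
\[
F_{a,j}=\sum_{i\ne j}\big(T_a(i,j)+T_a(j,i)\big).
\]
A prediction rounded to a point other than the input has loss at least $M^{-2/d}/4$. So
\begin{equation}\label{eq:lb}
\E_{\mu_0}R(\bar f)\ge\frac{M^{-2/d}}{8KM}\sum_{a,j}\E_{\mu_0}F_{a,j}.
\end{equation}

Fix $(a,j)$, and let $a'$ be the next group in a cyclic order. Obtain $\mu'$ from $\mu_0$ by mixing the law of group $a$ with the point mass at $j$, with weight $\gamma$. Under $\mu'$, all conditional point masses are at most $2/M$. In group $a$, the marginal mass of the rounded output at $j$ thus differs from the input mass at $j$ by at most $(2/M)\E_{\mu'}F_{a,j}$, and likewise in group $a'$.

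The input masses of the two groups at $j$ differ by $\gamma(1-1/M)\ge\gamma/2$, and their output masses are equal. Hence $\E_{\mu'}(F_{a,j}+F_{a',j})\ge M\gamma/4$. The total variation distance between $\mu_0$ and $\mu'$ is at most $\gamma/K\le1/n\eps$, so Lemma~\ref{lem:transfer} gives
\[
\E_{\mu_0}(F_{a,j}+F_{a',j})\ge\frac{M\gamma}{4e^2}.
\]
Summing over $(a,j)$ and using \eqref{eq:lb}, the excess risk under $\mu_0$ is at least $cM^{1-2/d}\gamma$. The choices $M=2$ and $M=\lfloor1/\gamma\rfloor$ give $c\gamma$ and $c\gamma^{2/d}$.

\paragraph{Sampling Term.}
Use two points at distance one, labeled $0$ and $1$, and let $\gamma=\frac14\min(1,\sqrt{K/n})$. Form $\lfloor K/2\rfloor$ disjoint pairs of groups. For a sign vector $\omega$, let $\mu_\omega$ have equally likely groups, with $\Pr(X=1\mid A)=\frac12+\omega_j\gamma$ in the first group of pair $j$, and $\frac12-\gamma$ in all other groups. Let $F_j$ be the sum of $T_a(0,1)+T_a(1,0)$ over the two groups of pair $j$. Then under $\mu_\omega$,
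\begin{equation}\label{eq:lb2}
\E R(\bar f)\ge\frac1{16K}\sum_j\E F_j,\qquad R^*_{\calC_0}\le\frac{2\gamma}K\,\#\{j:\omega_j=+1\}.
\end{equation}
The first bound holds because conditional point masses are at least $1/4$. For the second, move mass $2\gamma$ from $1$ to $0$ in each group that has a surplus.

Fix $j$ and the other signs, and let $\mu_+,\mu_-$ be the two resulting distributions. Define the distribution $\mu_\circ=\sqrt{\mu_+\mu_-}/B$, where
\[
B=1-\frac{1-\sqrt{1-4\gamma^2}}K\ge1-\frac1{4n},\qquad\text{so that }B^n\ge\frac34 .
\]
Under $\mu_\circ$, the two groups of pair $j$ put masses $\frac12$ and $\frac12-\gamma$ on the point $1$. Fairness under $\mu_\circ$ forces $\E_\circ F_j\ge\gamma$. By the Cauchy--Schwarz inequality,
\[
\sqrt{\E_+F_j\;\E_-F_j}\ge B^n\,\E_\circ F_j\ge\frac{3\gamma}4 .
\]

Draw the signs independently, with $\Pr(\omega_j=+1)=\eta=64^{-2}$. The inequality of arithmetic and geometric means gives $\eta\E_+F_j+(1-\eta)\E_-F_j\ge\sqrt\eta\,\gamma$. By \eqref{eq:lb2}, the excess risk averaged over $\omega$ is at least
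\[
\frac{\lfloor K/2\rfloor}K\Big(\frac{\sqrt\eta}{16}-2\eta\Big)\gamma\ge\frac\gamma{6144}.
\]
Some $\omega$ attains this average. Taking the larger of the two lower bounds proves the theorem.
\end{proof}

\end{document}
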